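# Multi-period Vertex Cover Is APX-hard on Trees: a Lower Bound of Optimal Order for Long Horizons

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Fuel Management, Trees, Planar Graphs, Hardness of Approximation, Approximation Schemes.

**Abstract:** In the multi-period vertex cover problem of Demange and Tanasescu, a deleted vertex comes back after its own regrowth time, and no edge may be present at any of $T$ dates. Let $o$ be the longest regrowth time. For constant deletion costs and $T>o$, their algorithm guarantees the ratio $1+2o/(T-o)$ in bipartite and chordal graphs, and comes arbitrarily close to it in planar graphs. We show that this error term has the right order when the horizon and the regrowth times are part of the input. There is a constant $\gamma>0$ such that, for every integer $k\ge1$, achieving the ratio $1+\gamma/k$ is NP-hard when $\lfloor T/o\rfloor=k$, even in trees of height two with unit costs. On the other hand, for $T$ written in unary, we give an approximation scheme for planar graphs in which every vertex has boundedly many non-pendant neighbours. These are the only two behaviours among hereditary planar classes in which two vertices have boundedly many common neighbours, such as classes of forests or outerplanar graphs.

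## 1 INTRODUCTION

Burning or harvesting part of a landscape protects it against wildfire only until the vegetation has grown back. A treatment plan must therefore choose both places and dates, and different vegetation types impose different rhythms. Such plans are usually computed by integer programming (Minas et al., 2014).

A graph approach was proposed in (Demange and Tanasescu, 2016) for *Zero Risk Fuel Treatment Scheduling* ($ZFTS$), where two adjacent cells must never be old together. For constant treatment costs, their main result turns a $\rho$-approximation for MIN WEIGHTED VERTEX COVER into a $(1+\frac{2o}{T-o})\rho$-approximation for $ZFTS$. Here $o$ is the longest regrowth time and $T>o$ is the horizon. This gives asymptotically optimal algorithms in bipartite and chordal graphs, and an asymptotic approximation scheme in planar graphs. Their hardness result for $ZFTS$ is inherited from MIN VERTEX COVER, so it does not tell whether the extra factor is needed.

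The neighbouring lower bounds rely on features that $ZFTS$ lacks. Fuel treatment with a budget in each period is hard on paths because budgets encode partition problems (Della Croce et al., 2020). Temporal versions of vertex cover are hard on stars (Akrida et al., 2020) and, with sliding windows, on paths (Hamm et al., 2022), but there each edge has an arbitrary list of active dates. In $ZFTS$ the graph is static, and stars turn out to be easy. We know of no published hardness result for $ZFTS$ in trees, nor of one that excludes an approximation scheme in planar graphs.

In this work we prove that, unless P = NP, a loss of order $o/T$ is unavoidable for $T\ge o$ when regrowth times are part of the input. This holds in trees with unit costs, and so settles the order of the error term in all three classes above. We then locate the cause of the loss. For a unary horizon, it can be made arbitrarily small in planar graphs where every vertex has boundedly many non-pendant neighbours, which includes grids. Among hereditary planar classes with boundedly many common neighbours per pair of vertices, this condition is also necessary unless P = NP.

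Our reductions borrow from (Akrida et al., 2020) the idea of encoding a cover in the dates chosen by one central vertex. The main difficulty is to make a branch of the tree test two prescribed dates using only regrowth times and initial ages, at a cost linear in $T/o$.

## 2 THE MODEL

We use the model of (Demange and Tanasescu, 2016) with constant costs, meaning that the cost of a treatment depends only on the cell. All intervals are intervals of integers. An instance consists of:

- a graph $G=(I,E)$, whose vertices are called *cells*;
- a horizon $T$, the elements of $[1,T]$ being called *dates*;
- for each cell $i$, a treatment cost $c_i>0$;
- for each cell $i$, an integer old-vegetation threshold (regrowth time) $o_i\ge1$ and an initial age $a_i\in[0,o_i]$.

We set $r_i=o_i-a_i$ and $o=\max_i o_i$. Cell $i$ is *young* at date $t$ if $t\le r_i$, or if it is treated at a date $s$ with $s\le t<s+o_i$. Otherwise it is *old*. A *solution* chooses treatment dates so that every edge has a young extremity at every date. Its cost is $\sum_i c_in_i$, where $n_i$ is the number of treatments of $i$. The problem $ZFTS$ asks for a solution of minimum cost, and this cost is denoted by $\beta$.

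Since a schedule lists the treatments date by date, we take $T$ to be written in unary. All numbers in our hard instances are polynomially bounded.

Our timing convention is the one used in the proof of Proposition 4 of (Demange and Tanasescu, 2016). Checking ages at the end of each period instead shortens the initial young period by one. This does not affect our results: the algorithms accept any $r_i\in[0,o_i]$, and in the hard instances every initial age is positive and can be lowered by one.

Three elementary facts are used throughout.

- **(F1)** If $i$ is young on a set $Y\subseteq(r_i,T]$, then $n_io_i\ge|Y|$. If the dates of $Y$ are pairwise at distance at least $o_i$, then $n_i\ge|Y|$. In total, $i$ is young at no more than $(n_i+1)o_i$ dates.
- **(F2)** Cell $i$ can be made young on an interval $Y$ with $\lceil|Y|/o_i\rceil$ treatments, hence on a union $Y$ of $M$ intervals with at most $|Y|/o_i+M$ treatments. For any $Y$, repeatedly treating $i$ at its first old date in $Y$ uses the fewest treatments.
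- **(F3)** A solution restricts to a solution on any subgraph. Conversely, if some subgraphs together contain all edges, the union of their solutions is a solution.

### 2.1 Graph Notions and Known Results

A graph class is *hereditary* if it is closed under taking induced subgraphs. A vertex is *pendant* if it has degree one. The *inner degree* of a graph is the largest number of non-pendant neighbours of a vertex. Its *codegree* is the largest number of common neighbours of two distinct vertices. Forests have codegree at most one, and outerplanar graphs at most two.

Take disjoint edges $u_1v_1,\dots,u_sv_s$ and a new vertex $w$. Joining $w$ to all the $u_i$ gives a *subdivided star*. Joining it to all the $u_i$ and all the $v_i$ gives a *friendship graph*.

We write $\tau(F)$ for the minimum size of a vertex cover of $F$. A cubic graph on $n$ vertices has $3n/2$ edges and satisfies $\tau(F)\ge n/2$. We call an approximation ratio *hard* if a polynomial algorithm guaranteeing it would imply P = NP. A polynomial time approximation scheme (PTAS) guarantees $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$.

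We rely on the following results.

- **(A)** For some $\gamma_0>0$, the ratio $1+\gamma_0$ is hard for MIN VERTEX COVER in cubic graphs (Alimonti and Kann, 2000). We may assume that a proper 3-colouring is given. Indeed, components $K_4$ can be solved separately, and the others can be coloured in polynomial time by Brooks' theorem (Lovász, 1975).
- **(B)** Given a planar graph with nonnegative edge weights and $0<\delta<1$, one can delete in polynomial time edges carrying at most a fraction $\delta$ of the total weight, so that any two vertices that remain connected are at distance $O(1/\delta)$ in the original graph (Klein et al., 1993). Distances count edges.
- **(C)** If MIN WEIGHTED VERTEX COVER has a polynomial $\rho$-approximation in a hereditary class, then $ZFTS$ with $T>o$ has a polynomial $(1+\frac{2o}{T-o})\rho$-approximation in that class (Demange and Tanasescu, 2016). One can take $\rho=1$ in bipartite and chordal graphs, and any fixed $\rho>1$ in planar graphs (Baker, 1994).

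## 3 THE LIMITS OF APPROXIMATION FOR $ZFTS$

We begin with a polynomial case.

**Remark 1.** *$ZFTS$ can be solved in polynomial time in stars.*

To see this, take a solution and move the treatments of the centre $w$ so that they cover the last $\min(T,n_wo_w)$ dates. A leaf $u$ now needs treatments only on $(r,T-n_wo_w]$, where $r=\max(r_u,r_w)$. In the original solution, $w$ was old, and so $u$ was young, on at least $T-r-n_wo_w$ dates after $r$. By (F1) and (F2), $n_u$ treatments still suffice. It remains to try every value $n_w\le T$.

Propositions 1 and 2 extend this rearrangement, at a small loss, to planar graphs of bounded inner degree. Proposition 3 gives a first lower bound, in friendship graphs. Proposition 4, the main result, gives the lower bound in trees. They are combined into a classification in Corollary 3.

Suppose that $H\subseteq I$ is a set of cells, called *hubs*, and that every other cell is pendant and adjacent to a hub. We call such a cell a *leaf* of that hub. A *plan* is a family $(X_w)_{w\in H}$ of sets of dates such that $X_w\cup X_{w'}=[1,T]$ for adjacent hubs $w,w'$. It defines a solution: make each hub $w$ young on $X_w$, and its leaves young outside $X_w$, with the fewest treatments. The *cost* of the plan is the cost of this solution. The plan has at most $M$ *phases* if $[1,T]$ splits into at most $M$ intervals on each of which $\{w:t\in X_w\}$ is constant.

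**Proposition 1.** *For every $h\ge1$ and $0<\varepsilon\le1/2$, there is an integer $M^*(h,\varepsilon)$ such that every instance consisting of at most $h$ hubs and their leaves has a plan with at most $M^*(h,\varepsilon)$ phases and cost at most $(1+6\varepsilon)\beta$.*

*Proof.* Fix an optimal solution, with treatment counts $n_i$. Let $Y_w$ be the set of young dates of hub $w$.

*Separating the counts.* We use a standard device from approximation schemes for scheduling (see, e.g., (Sevastianov and Woeginger, 1998)). For an integer $\kappa\ge1$, let $J(\kappa)$ be the least integer $J$ with $\sum_{j=1}^J1/j\ge\kappa/\varepsilon$. Note that $J(\kappa)\ge\kappa$. Define
$$M(\kappa)=2^h(2hJ(\kappa)+1),\qquad f(\kappa)=\lceil(M(\kappa)+2)/\varepsilon\rceil .$$
Let $\kappa_0=1$ and $\kappa_{s+1}=f(\kappa_s)$, and consider the first $h+\lceil\varepsilon^{-2}\rceil$ ranges $[\kappa_s,\kappa_{s+1})$. At least $\varepsilon^{-2}$ of them contain no count of a hub. For one of these, say $[\kappa,f(\kappa))$, the cells with count in the range cost at most $\varepsilon^2\beta$ in total.

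Call these cells *medium*. Call the cells with smaller counts *light* and those with larger counts *heavy*. No hub is medium. Write $J=J(\kappa)$ and $M=M(\kappa)$. Both are bounded in terms of $h$ and $\varepsilon$.

*Reserving a few intervals.* For each hub $w$ we construct a union $Z_w$ of at most $J$ intervals such that:

(i) $|Y_w\cup Z_w|\le(1+2\varepsilon)|Y_w|$;

(ii) every light leaf $u$ of $w$ can be made young outside $Z_w$ with $n_u$ treatments.

If $w$ is light, take $Z_w=Y_w$, which is a union of at most $n_w+1\le\kappa$ intervals. If $w$ is heavy and $|Y_w|\ge(1-\varepsilon)T$, take $Z_w=[1,T]$ and call $w$ *saturated*. Both properties hold in these two cases.

Otherwise, let $g_1\ge g_2\ge\cdots$ be the lengths of the maximal intervals of $Y_w$, followed by zeros. Some $j\le J$ satisfies $jg_j\le\varepsilon|Y_w|/\kappa$, since otherwise $g_1+\dots+g_J>|Y_w|$. Put $d=\kappa g_j$, and call the $j-1$ longest intervals *major*. Let $Z_w$ consist of the last $d$ dates and of the major intervals, each extended by $d$ dates to the left, all truncated to $[1,T]$. Then $|Z_w\setminus Y_w|\le jd\le\varepsilon|Y_w|$, which gives (i).

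For (ii), the old dates of a light leaf $u$ form at most $n_u+1\le\kappa$ maximal intervals, each contained in a maximal interval of $Y_w$. Those not contained in a major interval have total length at most $d$. Remove them from the time axis and close the gaps, moving the treatments of $u$ along with their dates. No removed date lies in $[1,r_u]$ or in the span of a treatment, so young dates are mapped to young dates. Every surviving date moves left by at most $d$. Hence $u$ is now old only within the extended major intervals and the last $d$ dates. This proves (ii).

*Sorting the dates.* The boundaries of the sets $Z_w$ cut $[1,T]$ into at most $2hJ+1$ blocks. Within each block, permute the dates so that those with the same set $\{w:t\in Y_w\cup Z_w\}$ become consecutive. Let $X_w$ be the image of $Y_w\cup Z_w$. The same permutation is applied to all hubs, so $(X_w)$ is a plan. It has at most $M$ phases, and
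$$Z_w\subseteq X_w,\qquad |Y_w|\le|X_w|\le(1+2\varepsilon)|Y_w|.$$

*Bounding the cost.* A light hub has $X_w=Y_w$, so neither it nor its leaves cost more than before. By (F1) and (F2), the number of treatments of a heavy hub is at most
$$(1+2\varepsilon)(n_w+1)+M\le(1+3\varepsilon)n_w.$$
The leaves of a saturated hub need no treatment. Finally, let $u$ be a leaf of a heavy unsaturated hub $w$. By (F1),
$$\varepsilon T<T-|Y_w|\le(n_u+1)o_u.$$

- If $u$ is light, $n_u$ treatments suffice by (ii).
- If $u$ is heavy, $n_u+1+M\le(1+\varepsilon)n_u$ treatments suffice by (F2).
- If $u$ is medium, then $n_u\ge1$, and at most $T/o_u+1\le3n_u/\varepsilon$ treatments keep it young at all dates.

The medium cells thus cost at most $3\varepsilon\beta$, and the others at most $(1+3\varepsilon)\beta$. ∎

**Proposition 2.** *For every fixed $\Delta\ge1$, $ZFTS$ with $T$ in unary has a PTAS in planar graphs of inner degree at most $\Delta$. No relation between $T$ and the thresholds is required.*

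*Proof.* Fix $0<\varepsilon\le1/2$. Components with at most two cells are solved by Remark 1, so assume there are none. Let $G_0$ be the subgraph induced by the non-pendant cells. It has maximum degree at most $\Delta$.

Give each edge of $G_0$ a weight equal to the optimal cost of the instance formed by that edge alone, computed by Remark 1. By (F3), the total weight is at most $\Delta\beta$. Apply (B) with $\delta=\varepsilon/\Delta$. The optimal solutions of the deleted edges cost at most $\varepsilon\beta$ in total. Each remaining component has at most $h=(\Delta+1)^{O(\Delta/\varepsilon)}$ cells.

Each component, together with its pendant neighbours in $G$, is an instance as in Proposition 1. It has at most $(2^hT)^{M^*(h,\varepsilon)}$ plans with at most $M^*(h,\varepsilon)$ phases. We evaluate all of them by (F2) and keep the cheapest. These instances are vertex-disjoint, so their optimal costs sum to at most $\beta$. The union of all the computed solutions is a solution for $G$ of cost at most $(1+7\varepsilon)\beta$. ∎

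We turn to lower bounds. In a star, all leaves can be old together at the end of the horizon. Matching the leaves in pairs prevents this, and is enough to make the problem hard.

**Proposition 3.** *For every integer $k\ge1$, the ratio $1+\gamma_0/(8k)$ is hard for $ZFTS$ in friendship graphs with unit costs and $\lfloor T/o\rfloor=k$.*

*Proof.* Let $F$ be a cubic graph on $[1,n]$. Put
$$P=3kn+n,\qquad p_x=P+x,\qquad T=k(P+n)+1,\qquad \Lambda=3kn+1.$$
The centre $w$ has $o_w=1$ and $r_w=0$, so it is young exactly when it is treated. Each edge $e=xy$ of $F$ gives a triangle $w,u_{e,x},u_{e,y}$. The cell $u_{e,x}$ has threshold $p_x$ and $r=k(n-x)$, so exactly $kp_x+1$ dates follow its initial young period. There are $3n$ such cells, and $\lfloor T/o\rfloor=k$.

Let $L_x=\{T-jp_x:1\le j\le k\}$. These sets do not contain $T$. They are pairwise disjoint, because $jp_x=jP+jx$ with $0<jx<P$.

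Let $C$ be a vertex cover of $F$. Treat $w$ at $T$, and at $T-kp_x$ for each $x\in C$. Write each edge as $e=xy$ with $x\in C$. With $k$ treatments each, we can leave $u_{e,x}$ old only at $T-kp_x$ and $u_{e,y}$ old only at $T$. This is a solution, so $\beta\le\Lambda+\tau(F)$.

Conversely, from a solution of cost $\lambda$ we compute a vertex cover of size at most $\lambda-\Lambda$. If $\lambda\ge P=\Lambda+n-1$, any $n-1$ vertices will do. Suppose that $\lambda<P$. Then $n_w<P$, so $u_{e,x}$ is young at more than $(k-1)p_x$ dates after its initial period. It therefore has at least $k$ treatments.

Let $C$ be the set of vertices $x$ such that $w$ is young at some date of $L_x$. If $x\notin C$ and $u_{e,x}$ is young at $T$, then it is young on $L_x\cup\{T\}$, and has at least $k+1$ treatments by (F1).

If $w$ were old at $T$, every $x$ would account for either a treatment of $w$ or such an extra treatment, giving $\lambda\ge3kn+n=P$. Hence $n_w\ge|C|+1$. Moreover, each edge $e=xy$ missed by $C$ accounts for an extra treatment, since one of $u_{e,x},u_{e,y}$ is young at $T$. Adding to $C$ one extremity of each missed edge gives the required cover.

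As $\Lambda+\tau(F)\le8k\tau(F)$, the stated ratio would give a cover of size at most $(1+\gamma_0)\tau(F)$. We conclude by (A). ∎

In a tree, two neighbours of the centre cannot be adjacent, so a single neighbour has to test both extremities of an edge of $F$. Its threshold will be the distance between the two corresponding dates. A pendant cell will then fix how long it must stay young.

**Proposition 4.** *Let $\gamma=\gamma_0/3007$. For every integer $k\ge1$, the ratio $1+\gamma/k$ is hard for $ZFTS$ with unit costs and $\lfloor T/o\rfloor=k$, even in trees consisting of paths of length one or two attached to a common centre.*

*Proof.* Let $F_0$ be a 3-coloured cubic graph on $n$ vertices. Let $F$ consist of $k$ disjoint copies of $F_0$, and put $N=kn$. Number the vertices of $F$ from $1$ to $N$, copy by copy, so that $|x-y|<n$ for every edge $xy$. Denote the colour of $x$ by $\theta_x\in\{0,1,3\}$.

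*Parameters.* Put
$$Q=1800N,\quad R=870N,\quad B=730N,\quad T=R+kQ+B=100N(18k+16).$$
Vertex $x$ is represented by the date $d_x=100N\theta_x+x$. These dates are distinct and at most $301N$.

Write each edge as $e=xy$ with $\theta_x<\theta_y$, and define
$$p_e=d_y-d_x,\qquad K_e=\frac{18k+9-\theta_x}{\theta_y-\theta_x},\qquad q_e=T-d_x-K_ep_e.$$
The number $K_e$ equals $18k+9$, $6k+3$ or $9k+4$, so it is an integer and $K_e\le27k$. Substitution gives $q_e=700N-x-K_e(y-x)$. Thanks to the $k$ copies, $|x+K_e(y-x)|\le N+27kn=28N$. Therefore
$$99N<p_e<301N,\qquad 670N<q_e<730N. \tag{1}$$
We also have $d_x<p_e$. Indeed, either $\theta_x=0$ and $d_x\le N$, or $\theta_x=1$, in which case $d_x\le101N$ and $p_e>199N$.

*The tree.* All costs are one, and the cells are as follows.

| Cell $i$ | Parent | $o_i$ | $r_i$ |
|---|---|---|---|
| centre $w$ | none | $1$ | $0$ |
| $u_e$, for each edge $e=xy$ | $w$ | $p_e$ | $d_x-1$ |
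| $v_e$, for each edge $e=xy$ | $u_e$ | $q_e$ | $d_y$ |
| $731N$ cells called *guards* | $w$ | $Q$ | $R$ |

Every cell has $0\le r_i<o_i$. Moreover $o=Q$ and $\lfloor T/o\rfloor=k$. After its initial young period, a guard has $kQ+B$ dates left, and $u_e$ has $K_ep_e+q_e+1$. Put
$$\Lambda=B+731Nk+\sum_e(K_e+1).$$

*From a vertex cover to a solution.* Let $C$ be a vertex cover of $F$. Treat $w$ at the last $B$ dates, and at $d_x$ for each $x\in C$. Make each guard young on $(R,T-B]$ with $k$ treatments.

For each edge $e=xy$, treat $v_e$ once, so that it is young at the last $q_e$ dates. If $x\in C$, make $u_e$ young on $(d_x,T-q_e]$. Otherwise $y\in C$, and we make $u_e$ young on $[d_x,d_y)\cup(d_y,T-q_e]$. Both choices take $K_e$ treatments.

The cell $u_e$ is then old only at the date of one extremity in $C$ and at the last $q_e\le B$ dates. Both $w$ and $v_e$ are young at all these dates. We have a solution of cost $\Lambda+|C|$, so
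$$\beta\le\Lambda+\tau(F). \tag{2}$$

*From a solution to a vertex cover.* Given a solution of cost $\lambda$, we compute a vertex cover of size at most $\lambda-\Lambda$. If $\lambda\ge\Lambda+N$, we take all vertices. Assume from now on that $\lambda<\Lambda+N$.

**Step 1.** *We have $n_w\le B+30N$.*

Suppose that $n_w=B+s$ with $s>30N$. Each neighbour of $w$ is old at no more than $n_w$ dates. By (F1), each guard has at least $k-s/Q$ treatments. By (F1) and (1),
$$n_{u_e}\ge K_e-\frac{B+s-q_e}{p_e}\ge K_e-\frac{s+60N}{99N}\ge K_e-\frac{s}{33N}.$$
Summing over $w$, the guards and the $3N/2$ cells $u_e$ gives
$$\lambda\ge\Lambda-\frac{3N}2+s\left(1-\frac{731}{1800}-\frac1{22}\right)\ge\Lambda-\frac{3N}2+\frac s2>\Lambda+N,$$
a contradiction.

Consequently, after its initial period, each guard is young on at least $kQ-30N>(k-1)Q$ dates. Likewise $u_e$ is young on at least $K_ep_e-90N>(K_e-1)p_e$ dates after its initial period. So each guard has at least $k$ treatments, and $n_{u_e}\ge K_e$.

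**Step 2.** *For each edge $e=xy$, we have $n_{u_e}+n_{v_e}\ge K_e+1$. If $w$ is old at both $d_x$ and $d_y$, then $n_{u_e}+n_{v_e}\ge K_e+2$.*

Both statements are clear if $n_{v_e}\ge2$.

If $n_{v_e}=0$, then $u_e$ is young throughout $(d_y,T]$. This interval has $(K_e-1)p_e+q_e$ dates, and $q_e>2p_e$ by (1). Hence $n_{u_e}\ge K_e+2$.

If $n_{v_e}=1$, the first statement is clear. For the second, note that $v_e$ is old on at least $(K_e-1)p_e$ dates after $d_y$. List these dates in increasing order, and select those of ranks $p_e,2p_e,\dots,(K_e-1)p_e$. Together with $d_x$ and $d_y$, they form $K_e+1$ dates after $r_{u_e}$, pairwise at distance at least $p_e$. At each of them a neighbour of $u_e$ is old. By (F1), $n_{u_e}\ge K_e+1$.

**Step 3.** *The centre is treated on at least $B$ dates after $R$.*

Otherwise each guard is young on more than $kQ$ dates after $R$, and so has at least $k+1$ treatments. With Step 2, this gives
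$$\lambda\ge731N(k+1)+\sum_e(K_e+1)=\Lambda+N,$$
a contradiction.

Now let $C=\{x: w\text{ is young at }d_x\}$, and let $m'$ be the number of edges of $F$ missed by $C$. All the dates $d_x$ are at most $R$, so Step 3 gives $n_w\ge B+|C|$. Adding the costs of the guards and the bounds of Step 2, we get
$$\lambda\ge\Lambda+|C|+m'.$$
Adding to $C$ one extremity of each missed edge yields the required cover. Together with (2), this also proves
$$\beta=\Lambda+\tau(F). \tag{3}$$

*The ratio.* Since $\tau(F)\ge N/2$,
$$\Lambda\le730N+731Nk+\frac{3N}2(18k+10)\le1503kN\le3006k\,\tau(F).$$
A solution of cost at most $(1+\gamma/k)\beta$ therefore gives a vertex cover of $F$ of size at most
$$\tau(F)+\frac\gamma k\bigl(\Lambda+\tau(F)\bigr)\le(1+3007\gamma)\tau(F)=(1+\gamma_0)\tau(F).$$
Its smallest restriction to one of the $k$ copies is a $(1+\gamma_0)$-approximate vertex cover of $F_0$. All steps take polynomial time, and we conclude by (A). ∎

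**Remark 2.** *The bound $100/99$ of (Chlebík and Chlebíková, 2006) for cubic graphs allows $\gamma_0=1/100$. The ratio $1+1/(800k)$ is thus hard in friendship graphs, and $1+10^{-6}/k$ is hard in trees. We have not optimised these constants.*

Trees are bipartite, chordal and planar. Comparing Proposition 4 with (C) gives the order of the best ratio in each of these classes.

**Corollary 1.** *Assume P ≠ NP, and consider $ZFTS$ in forests, bipartite graphs, chordal graphs or planar graphs.*

1. *There is no PTAS, even with unit costs.*
2. *For every $k\ge2$, the infimum of the ratios achievable in polynomial time when $\lfloor T/o\rfloor=k$ lies between $1+\gamma/k$ and $1+2/(k-1)$.*

The same construction shows that the scheme of Proposition 2 cannot be made exact, or even fully polynomial.

**Corollary 2.** *With cell-dependent costs, $ZFTS$ is strongly NP-hard in trees of maximum degree three that are induced subgraphs of a grid with three rows. Hence it has no fully polynomial approximation scheme there unless P = NP.*

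*Proof.* Take the tree of Proposition 4, and let $L$ be the degree of its centre. Replace the centre by a path $w_1s_1w_2\dots s_{L-1}w_L$ of cells with threshold $1$ and $r=0$, and attach one branch to each $w_i$. Drawing the path horizontally and the branches vertically gives an induced subgraph of a three-row grid.

Let $W=\Lambda+N+1$. Each cell of the path costs $W$ times its degree in the path, and $w_1$ costs one more unit. At each date, the treated cells of the path form a vertex cover of it. They cost $W(2L-2)$, plus $W$ for each edge covered twice, plus one if $w_1$ is treated.

A cover of the path with no edge covered twice consists of all the $w_i$ or of all the $s_i$. Solutions using only these two covers correspond exactly to solutions for the original tree, with additional cost $TW(2L-2)$. Any other solution costs at least $TW(2L-2)+W$. By (3), the optimum is $TW(2L-2)+\Lambda+\tau(F)$, and all numbers are polynomially bounded integers. ∎

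Finally, in planar classes of bounded codegree, our two hard families are the only obstructions to an approximation scheme.

**Corollary 3.** *Let $\mathcal C$ be a hereditary class of planar graphs of bounded codegree, for instance a hereditary class of forests or outerplanar graphs.*

1. *If $\mathcal C$ has bounded inner degree, then $ZFTS$ with $T$ in unary has a PTAS in $\mathcal C$.*
2. *Otherwise, $\mathcal C$ contains all subdivided stars or all friendship graphs. For every $k\ge1$, the ratio $1+\gamma/k$ is then hard in $\mathcal C$ with unit costs and $\lfloor T/o\rfloor=k$.*

*Proof.* The first item is Proposition 2. For the second, let $\nu$ bound the codegree, and let $w$ be a vertex with $D$ non-pendant neighbours in some $G\in\mathcal C$.

Among the edges of $G-w$ having an extremity adjacent to $w$, take a maximal matching $u_1v_1,\dots,u_sv_s$, with each $u_i$ adjacent to $w$. By maximality, every non-pendant neighbour of $w$ is matched or is adjacent to a matched vertex. Hence $D\le2s(\nu+1)$.

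In the subgraph induced by the matched vertices, contract the matching. The result is a planar graph on $s$ vertices, so it has a stable set of size at least $s/6$. This stable set corresponds to an induced matching of $G$. Split its edges according to whether $v_i$ is adjacent to $w$. The larger part induces with $w$ a friendship graph or a subdivided star with at least $s/12$ branches.

Since $D$ is unbounded, one of the two types occurs with arbitrarily many branches. By heredity, $\mathcal C$ contains all graphs of that type. The trees of Proposition 4 are induced subgraphs of subdivided stars, so Proposition 3 or Proposition 4 applies. ∎

## 4 DISCUSSION AND FUTURE DIRECTIONS

Our results give three pieces of information about the approach of (Demange and Tanasescu, 2016), assuming P ≠ NP.

1. Repeatedly treating one fixed vertex cover already achieves the best possible order of error in $o/T$ in bipartite, chordal and planar graphs.
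2. This error does not come from the difficulty of MIN VERTEX COVER, since it is unavoidable in trees of height two.
3. In grids, and in any planar landscape of bounded inner degree, the error can be made arbitrarily small for every unary horizon. Our scheme has a very large exponent, so its interest is theoretical.

The hard instances use thresholds that grow with the size of the graph, and in trees this is necessary. Suppose that $o$ is bounded and $\varepsilon$ is fixed. Then either $T$ is large enough for (C) to give the ratio $1+\varepsilon$, or $T$ is bounded and dynamic programming with $2^T$ states per cell solves the problem exactly. Our instances also use many different thresholds. We do not know whether trees admit a PTAS when the number of vegetation types is fixed but their thresholds are not.

Two further questions remain. The first is to narrow the large gap between the constants in Corollary 1. The second is to remove the codegree assumption from Corollary 3, for which the simplest undecided case is $K_{2,n}$. There the proof of Proposition 1 fails, because a light hub can prevent a common neighbour from using the dates added to a heavy hub.
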